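# Consistency of Contour-Projected Directional Regression for Extremes via Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Chen and Zeng states that COPES-DR, a dimension reduction method for extreme responses with elliptically contoured predictors, is consistent. We give a short, self-contained proof. We assume a continuous response, convergent first and second tail moments of the projected predictors, and a finite inverse second moment of the distance from the predictors to their centre. The kernel matrix computed from the $k$ largest responses is then within $O_P(k^{-1/2})$ of its population version and consistent for its limit. Under the original exhaustiveness and dimension conditions, the estimated subspace converges to the central extreme subspace. The only probabilistic tools in the proof are variance bounds and Markov's inequality. Two covariance assumptions of the original theorem are not needed.

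*Keywords and phrases:* central extreme subspace, contour projection, directional regression, Tyler's estimator.

## 1. Introduction

Inference on the tail of a response uses few observations, so it is valuable to reduce the dimension of the predictors first. Aghbalou et al. (2024) did this by inverse regression on the largest responses. To allow heavy-tailed predictors, Chen & Zeng (preprint) combined that approach with contour projection (Luo et al. 2009) and directional regression (Li & Wang 2007). Their main asymptotic result, Theorem 5, is the consistency of the resulting COPES-DR estimator.

The estimator has three awkward features. Its thresholds are order statistics. Its predictors are normalized by a centre and a scatter matrix estimated from the same data, and this normalization is singular at the centre. Its kernel matrix is a sum of eight terms involving a median of singular values.

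In this paper, we handle each feature with one inequality. First, the kernel is an integral over thresholds, so a mean error bound at each fixed threshold suffices, and the random threshold costs only the deviation of a binomial count. Second, the squared normalization errors of the whole sample sum to $O_P(1)$. By Cauchy–Schwarz, any $k$ of the errors sum to $O_P(k^{1/2})$, however they are selected. Third, the unexpanded kernel is a Lipschitz functional of the tail moments, which controls its sampling error and its bias together. We also derive the $\sqrt n$-consistency of the scatter estimator from a trace identity, so that no asymptotic result is imported.

The closest earlier theory is that of Aghbalou et al. (2024), who proved weak convergence of tail empirical processes. Chen & Zeng assume that two conditional covariance matrices converge, as a limit theorem of that kind requires. Our proof uses neither a limit distribution nor these assumptions. We have consulted their main text and the kernel formulas in their supplement, but not its proofs, so individual steps below may have counterparts there.

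Several ingredients are known. The comparison of a random threshold with the true quantile through a binomial count comes from principal component analysis for extremes; see Clémençon et al. (2024, Theorem 4.2) and also Drees & Sabourin (2021). Inverse moments were used to control an estimated centre by Tyler (1987) and Dürre et al. (2014). The rate of the scatter estimator is due to Tyler (1987), and our derivation is an algebraic counterpart of the convexity argument of Franks & Moitra (2020).

Section 2 recalls the setting, and Section 3 states the results. The proofs follow in the Supplementary Material.

## 2. Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The singular values of $\mathbf A$ are $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$, and $\mathrm{SVD}_d(\mathbf A)$ collects its $d$ leading left singular vectors. The orthogonal projection onto a subspace $\mathcal S$ is $\mathbf P_{\mathcal S}$, and $\mathbf P_{\mathbf A}=\mathbf P_{\mathrm{span}(\mathbf A)}$. We use two matrix facts (Horn & Johnson 2013).

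- Weyl's inequality: $|\sigma_j(\mathbf A)-\sigma_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|$.
- The Eckart–Young theorem: $\|\mathbf A-\mathbf P_{\mathrm{SVD}_d(\mathbf A)}\mathbf A\|\le\|\mathbf A-\mathbf B\|$ whenever $\mathrm{rank}(\mathbf B)\le d$.

Let $s(\mathbf a)=\mathbf a/\|\mathbf a\|$, with the convention $\mathbf 0/0=\mathbf 0$ throughout. The identity $\|\mathbf a\|\{s(\mathbf b)-s(\mathbf a)\}=\mathbf b-\mathbf a+(\|\mathbf a\|-\|\mathbf b\|)s(\mathbf b)$ gives

$$\|s(\mathbf b)-s(\mathbf a)\|\le 2\|\mathbf b-\mathbf a\|/\|\mathbf a\|,\qquad \mathbf a\ne\mathbf 0. \tag{2.1}$$

### 2.2 Contour projection

Let $\mathbf X\in\mathbb R^p$, $p\ge2$, have an elliptically contoured (EC) density with centre $\boldsymbol\mu$ and positive definite scatter matrix $\boldsymbol\Sigma$, where $\mathrm{tr}(\boldsymbol\Sigma)=p$. In polar coordinates,

$$\mathbf X=\boldsymbol\mu+R\,\boldsymbol\Sigma^{1/2}\boldsymbol\Theta,$$

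where $R>0$ and $\boldsymbol\Theta$ is uniform on the unit sphere and independent of $R$. The contour-projected predictor is $\overrightarrow{\mathbf X}=(\mathbf X-\boldsymbol\mu)/R=\boldsymbol\Sigma^{1/2}\boldsymbol\Theta$. It satisfies $\|\overrightarrow{\mathbf X}\|\le\sqrt p$.

Let $y^+$ be the right endpoint of the response $Y$, and let $F$ be the distribution function of $\widetilde Y=-Y$. Like Chen & Zeng, we exclude ties among the responses; that is, $F$ is continuous. Their tail moment assumptions are the following.

**(A1)** The limit $\boldsymbol\nu=\lim_{y\to y^+}\mathbb E(\overrightarrow{\mathbf X}\mid Y>y)$ exists.

**(A2)** The limit $\mathbf T=\lim_{y\to y^+}\mathbb E(\overrightarrow{\mathbf X}\overrightarrow{\mathbf X}^\top\mid Y>y)$ exists.

They also require $\boldsymbol\nu\ne\mathbf 0$, which we do not need.

### 2.3 COPES-DR

A subspace $\mathrm{span}(\boldsymbol\beta)$ is an extreme dimension reduction subspace if

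$$\{\Pr(Y>y\mid\mathbf X)-\Pr(Y>y\mid\boldsymbol\beta^\top\mathbf X)\}/\Pr(Y>y)\to0\quad\text{as }y\to y^+,$$

uniformly on the support of $\mathbf X$. The central extreme subspace (CES) $\mathcal S_{Y_\infty|\mathbf X}$ is such a subspace that is contained in all the others. Let $d^*$ be its dimension and $\boldsymbol\beta$ a basis.

For an independent copy $(\overrightarrow{\mathbf X}^*,Y^*)$, put $\boldsymbol\Delta=\overrightarrow{\mathbf X}-\overrightarrow{\mathbf X}^*$. Expanding the product gives

$$\mathbf A:=\lim_{y,y^*\to y^+}\mathbb E(\boldsymbol\Delta\boldsymbol\Delta^\top\mid Y>y,\,Y^*>y^*)=2(\mathbf T-\boldsymbol\nu\boldsymbol\nu^\top).$$

The extreme DR subspace is

$$\mathcal S_{\rm eDR}=\boldsymbol\Sigma^{-1}\mathrm{span}(\mathbf A-2\tau_{\boldsymbol\beta}\boldsymbol\Sigma),$$

where $\tau_{\boldsymbol\beta}=\mathrm{tr}(\mathbf Q\boldsymbol\Sigma^{-1}\mathbf Q^\top\mathbf T)/(p-d^*)$ and $\mathbf Q=\mathbf I-\boldsymbol\beta(\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta)^{-1}\boldsymbol\beta^\top\boldsymbol\Sigma$. Exhaustiveness is a standing assumption of Chen & Zeng (Section 4.4):

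**(E)** The CES exists and $\mathcal S_{\rm eDR}=\mathcal S_{Y_\infty|\mathbf X}$.

We write the population and sample kernels as values of one functional. Let $m(\mathbf T,\boldsymbol\Sigma)$ be the median singular value of $\boldsymbol\Sigma^{-1/2}\mathbf T\boldsymbol\Sigma^{-1/2}$. For a function $\mathbf W(u)=(\mathbf C(u),\mathbf T(u))$ on $(0,1]$, consisting of a vector and a symmetric matrix, define

$$\begin{aligned}
\mathbf D(u)&=\mathbf T(u)-m\{\mathbf T(u),\boldsymbol\Sigma\}\boldsymbol\Sigma,\\
\mathbf G(u,v)&=v\mathbf D(u)+u\mathbf D(v)-\mathbf C(u)\mathbf C(v)^\top-\mathbf C(v)\mathbf C(u)^\top,\\
\mathcal M(\mathbf W,\boldsymbol\Sigma)&=\int_0^1\!\!\int_0^1\mathbf G(u,v)^2\,du\,dv.
\end{aligned}\tag{2.2}$$

Let $\psi(\mathbf z)=(\mathbf z,\mathbf z\mathbf z^\top)$. For $h\in(0,1]$, the tail moments and the COPES-DR kernel are

$$\mathbf W_h(u)=h^{-1}\mathbb E\big[\psi(\overrightarrow{\mathbf X})I\{\widetilde Y<F^{-1}(uh)\}\big],\qquad \mathbf M^h_{\rm eDR}=\mathcal M(\mathbf W_h,\boldsymbol\Sigma).$$

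Section S1 checks that this kernel and the estimator below are those of Chen & Zeng.

## 3. Estimation and asymptotic theory

### 3.1 Estimation of the extreme DR subspace

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(\mathbf X,Y)$, and write $\boldsymbol x_i=\boldsymbol\mu+R_i\boldsymbol\Sigma^{1/2}\boldsymbol\Theta_i$. The exact and estimated contour projections are

$$\mathbf z_i=\boldsymbol\Sigma^{1/2}\boldsymbol\Theta_i,\qquad \overrightarrow{\boldsymbol x}_i=\widehat{\boldsymbol\Sigma}^{1/2}s\{\widehat{\boldsymbol\Sigma}^{-1/2}(\boldsymbol x_i-\widehat{\boldsymbol\mu})\}.$$

Here $\widehat{\boldsymbol\mu}$ is the coordinatewise median, and $\widehat{\boldsymbol\Sigma}$ is the limit of Tyler's iteration (Tyler 1987, Luo et al. 2009). We use only its defining property: it is positive definite and

$$\widehat{\boldsymbol\Sigma}\propto\sum_{i=1}^n\overrightarrow{\boldsymbol x}_i\overrightarrow{\boldsymbol x}_i^\top,\qquad \mathrm{tr}(\widehat{\boldsymbol\Sigma})=p. \tag{3.1}$$

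Let $\widehat F$ be the empirical distribution function of the $\widetilde y_i=-y_i$. Let $k=k(n)$ be integers with $k\to\infty$ and $k/n\to0$. The estimators are

$$\widehat{\mathbf W}(u)=\frac1k\sum_{i=1}^n\psi(\overrightarrow{\boldsymbol x}_i)I\{\widetilde y_i\le\widehat F^{-1}(uk/n)\},$$

$$\widehat{\mathbf M}^{k/n}_{\rm eDR}=\mathcal M(\widehat{\mathbf W},\widehat{\boldsymbol\Sigma}),\qquad \widehat{\boldsymbol\beta}^{k/n}_{\rm eDR}=\mathrm{SVD}_{d^*}\big(\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}^{k/n}_{\rm eDR}\big).$$

### 3.2 Asymptotic theory

One further assumption limits the mass of $\mathbf X$ near its centre.

**(A3′)** $\mathbb E\|\mathbf X-\boldsymbol\mu\|^{-2}<\infty$, or equivalently $\mathbb E R^{-2}<\infty$.

Assumption (A3) of Chen & Zeng requires the squared norm of the predictor to have a density $f(t)\sim C_\alpha t^\alpha$ as $t\to0$, with $\alpha>1$. Then $\int_0^\infty t^{-1}f(t)\,dt<\infty$, so (A3) implies (A3′). They write (A3) for $\|\mathbf X\|^2$, and when $\boldsymbol\mu\neq\mathbf 0$ we read it as a condition on $\|\mathbf X-\boldsymbol\mu\|^2$. Section S3 shows that the theorem is false under the uncentred reading.

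The following lemmas hold in the setting of Sections 2.2 and 3.1. They control the preliminary estimators, the projected predictors and the tail moments, in that order.

**Lemma 1.** *Under (A3′), $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|+\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|=O_P(n^{-1/2})$.*

**Lemma 2.** *Under (A3′), $\sum_{i=1}^n\|\overrightarrow{\boldsymbol x}_i-\mathbf z_i\|^2=O_P(1)$.*

**Lemma 3.** *Under (A3′), $\int_0^1\|\widehat{\mathbf W}(u)-\mathbf W_{k/n}(u)\|\,du=O_P(k^{-1/2})$.*

**Theorem 1.** *Suppose that $\mathbf X$ has an EC distribution with $p\ge2$, that $F$ is continuous, and that (A1), (A2) and (A3′) hold. Then $\mathbf M_{\rm eDR}=\lim_{h\to0}\mathbf M^h_{\rm eDR}$ exists. As $k\to\infty$ and $k/n\to0$,*

*(i) $\|\widehat{\mathbf M}^{k/n}_{\rm eDR}-\mathbf M^{k/n}_{\rm eDR}\|=O_P(k^{-1/2})$;*

*(ii) $\|\widehat{\mathbf M}^{k/n}_{\rm eDR}-\mathbf M_{\rm eDR}\|=o_P(1)$.*

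*If also (E) holds and $\dim(\mathcal S_{\rm eDR})<p/2-1$, then*

*(iii) $\|\mathbf P_{\widehat{\boldsymbol\beta}^{k/n}_{\rm eDR}}-\mathbf P_{\mathcal S_{Y_\infty|\mathbf X}}\|=o_P(1)$.*

These are the three conclusions of Theorem 5 of Chen & Zeng, for the same estimator and the same sequences $k$. Their assumptions that $\mathrm{Cov}(\overrightarrow{\mathbf X}\mid Y>y)$ and $\mathrm{Cov}\{\mathrm{vec}(\overrightarrow{\mathbf X}\overrightarrow{\mathbf X}^\top)\mid Y>y\}$ converge are omitted. For normal and $t$ predictors, (A3′) holds when $p\ge3$, whereas (A3) requires $p\ge5$.

**Remark 1.** Chen & Zeng take the content of Lemma 1 from Luo et al. (2009), and we prove it to keep the argument self-contained. The rest of the proof applies to any $\sqrt n$-consistent pair $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$ with $\widehat{\boldsymbol\Sigma}$ positive definite and of trace $p$.

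## Supplementary Material

### S1 The kernel matrix

Write $\mathbf W_h=(\mathbf C_h,\mathbf T_h)$. Chen & Zeng define the kernel as $\iint\mathbf G_h\mathbf G_h^\top$, where

$$\begin{aligned}\mathbf G_h(u,v)={}&h^{-2}\mathbb E\big[\boldsymbol\Delta\boldsymbol\Delta^\top I\{-Y<F^{-1}(uh),\,-Y^*<F^{-1}(vh)\}\big]\\&-v\,m\{\mathbf T_h(u),\boldsymbol\Sigma\}\boldsymbol\Sigma-u\,m\{\mathbf T_h(v),\boldsymbol\Sigma\}\boldsymbol\Sigma.\end{aligned}$$

The two copies are independent, and the two events have probabilities $uh$ and $vh$. The first term therefore equals $v\mathbf T_h(u)+u\mathbf T_h(v)-\mathbf C_h(u)\mathbf C_h(v)^\top-\mathbf C_h(v)\mathbf C_h(u)^\top$. Hence $\mathbf G_h$ is the symmetric matrix $\mathbf G$ of (2.2).

For any $\mathbf W$, symmetry in $(u,v)$ gives $\mathcal M=2\iint\{v\mathbf D(u)-\mathbf C(u)\mathbf C(v)^\top\}\mathbf G(u,v)\,du\,dv$. The eight products in this integral are their $\mathbf K_1,\dots,\mathbf K_8$. Their estimator substitutes sample versions into these terms, so it equals $\mathcal M(\widehat{\mathbf W},\widehat{\boldsymbol\Sigma})$.

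### S2 Technical proofs

All $\mathbf z_i$ and $\overrightarrow{\boldsymbol x}_i$ lie in the ball of radius $\sqrt p$. Fix $c$ such that $\psi$ is bounded by $c$ and $c$-Lipschitz on this ball. Then $\mathbf W_h$ and $\widehat{\mathbf W}$ are also bounded by $c$.

#### S2.1 Proof of Lemma 1

*Centre.* The variable $X_j-\mu_j$ has the law of $\Sigma_{jj}^{1/2}R\,\xi$, where $\xi$ is the first coordinate of $\boldsymbol\Theta$. The density of $\xi$ is positive and continuous at $0$. Choose $r$ with $\Pr(\Sigma_{jj}^{1/2}R\le r)\ge1/2$. For some $a>0$ and all small $t>0$,

$$\Pr(0<X_j-\mu_j\le t)\ge\tfrac12\Pr(0<\xi\le t/r)\ge at.$$

If $\widehat\mu_j>\mu_j+t$, then at least half of the $x_{ij}$ exceed $\mu_j+t$, although each does so with probability at most $1/2-at$. Chebyshev's inequality and symmetry give $\Pr(|\widehat\mu_j-\mu_j|>t)\le1/(2na^2t^2)$. Thus $\widehat{\boldsymbol\mu}-\boldsymbol\mu=O_P(n^{-1/2})$.

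*Scatter.* Put $\boldsymbol\theta_i=s\{\boldsymbol\Sigma^{-1/2}(\boldsymbol x_i-\widehat{\boldsymbol\mu})\}$. By (2.1) and Markov's inequality,

$$\frac1n\sum_i\|\boldsymbol\theta_i-\boldsymbol\Theta_i\|\le2\|\boldsymbol\Sigma^{-1/2}(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\|\,\frac1n\sum_iR_i^{-1}=O_P(n^{-1/2}). \tag{S.1}$$

Monomials are Lipschitz on the unit ball. So, by (S.1) and Chebyshev's inequality, the second and fourth sample moments of the $\boldsymbol\theta_i$ are within $O_P(n^{-1/2})$ of the moments of $\boldsymbol\Theta$.

Let $\mathbf V$ be $\boldsymbol\Sigma^{1/2}\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma^{1/2}$ rescaled to have trace one. Write $\mathbf V=\mathbf I/p+\mathbf H$, so that $\mathrm{tr}(\mathbf H)=0$. Equation (3.1) says that $\mathbf V^{-1}\propto\sum_i\boldsymbol\theta_i\boldsymbol\theta_i^\top/(\boldsymbol\theta_i^\top\mathbf V\boldsymbol\theta_i)$, with any zero $\boldsymbol\theta_i$ omitted. Multiplying by $\mathbf H\mathbf V$ and taking traces gives

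$$0=\sum_i\frac{\boldsymbol\theta_i^\top\mathbf H\mathbf V\boldsymbol\theta_i}{\boldsymbol\theta_i^\top\mathbf V\boldsymbol\theta_i}=\sum_i\left\{\boldsymbol\theta_i^\top\mathbf H\boldsymbol\theta_i+\frac{\|\mathbf H\boldsymbol\theta_i\|^2-(\boldsymbol\theta_i^\top\mathbf H\boldsymbol\theta_i)^2}{\boldsymbol\theta_i^\top\mathbf V\boldsymbol\theta_i}\right\}.$$

In the last fraction, the numerator is nonnegative and the denominator lies in $(0,1]$. Hence

$$\frac1n\sum_i\big\{\|\mathbf H\boldsymbol\theta_i\|^2-(\boldsymbol\theta_i^\top\mathbf H\boldsymbol\theta_i)^2\big\}\le-\frac1n\sum_i\boldsymbol\theta_i^\top\mathbf H\boldsymbol\theta_i.$$

The two sides are a quadratic and a linear form in $\mathbf H$, whose coefficients are the sample moments above. With the moments of $\boldsymbol\Theta$ in their place, the right side is $0$ and the left side is

$$\frac{\|\mathbf H\|^2}{p}-\frac{2\|\mathbf H\|^2}{p(p+2)}=\frac{\|\mathbf H\|^2}{p+2}.$$

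Therefore $\{(p+2)^{-1}+o_P(1)\}\|\mathbf H\|^2\le O_P(n^{-1/2})\|\mathbf H\|$, which gives $\mathbf H=O_P(n^{-1/2})$. Finally, $\widehat{\boldsymbol\Sigma}$ is $\boldsymbol\Sigma^{1/2}\mathbf V^{-1}\boldsymbol\Sigma^{1/2}$ rescaled to trace $p$. This is a smooth function of $\mathbf H$ near $\mathbf 0$, with value $\boldsymbol\Sigma$ at $\mathbf 0$. ∎

#### S2.2 Proof of Lemma 2

Apply (2.1) with $\mathbf a=R_i\boldsymbol\Theta_i$ and $\mathbf b=\widehat{\boldsymbol\Sigma}^{-1/2}(\boldsymbol x_i-\widehat{\boldsymbol\mu})$. Since $\|\boldsymbol\Sigma^{1/2}\|=\sqrt p$,

$$\|\overrightarrow{\boldsymbol x}_i-\mathbf z_i\|\le\|\widehat{\boldsymbol\Sigma}^{1/2}-\boldsymbol\Sigma^{1/2}\|+2\sqrt p\left\{\|\widehat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma^{1/2}-\mathbf I\|+\frac{\|\widehat{\boldsymbol\Sigma}^{-1/2}(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\|}{R_i}\right\}.$$

The maps $\boldsymbol\Sigma\mapsto\boldsymbol\Sigma^{\pm1/2}$ are smooth on positive definite matrices. By Lemma 1, the right side is thus at most $\delta_n(1+R_i^{-1})$, where $\delta_n=O_P(n^{-1/2})$ does not depend on $i$. Now square and sum, noting that $\sum_i(1+R_i^{-1})^2=O_P(n)$ by (A3′) and Markov's inequality. ∎

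#### S2.3 Proof of Lemma 3

Fix $u\in(0,1]$, and put

$$\widehat I_i=I\{\widetilde y_i\le\widehat F^{-1}(uk/n)\},\qquad I_i=I\{\widetilde y_i<F^{-1}(uk/n)\}.$$

Almost surely $\sum_i\widehat I_i=\lceil ku\rceil\le k$. The count $N=\sum_iI_i$ is binomial, with mean $ku$ and variance at most $k$. Write $k\{\widehat{\mathbf W}(u)-\mathbf W_{k/n}(u)\}=\mathbf E_1(u)+\mathbf E_2(u)+\mathbf E_3(u)$, where

$$\begin{aligned}
\mathbf E_1(u)&=\sum_i\widehat I_i\{\psi(\overrightarrow{\boldsymbol x}_i)-\psi(\mathbf z_i)\},\\
\mathbf E_2(u)&=\sum_i(\widehat I_i-I_i)\psi(\mathbf z_i),\\
\mathbf E_3(u)&=\sum_i\big[I_i\psi(\mathbf z_i)-\mathbb E\{I_i\psi(\mathbf z_i)\}\big].
\end{aligned}$$

By Cauchy–Schwarz, $\|\mathbf E_1(u)\|\le c\sqrt k\,(\sum_i\|\overrightarrow{\boldsymbol x}_i-\mathbf z_i\|^2)^{1/2}$. This bound does not depend on $u$, and it is $O_P(\sqrt k)$ by Lemma 2.

The indicators $\widehat I_i$ and $I_i$ are defined by two nested half-lines, so all nonzero differences $\widehat I_i-I_i$ have the same sign. Thus

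$$\mathbb E\|\mathbf E_2(u)\|\le c\,\mathbb E\big|\lceil ku\rceil-N\big|\le c(1+\sqrt k).$$

The summands of $\mathbf E_3(u)$ are independent and centred, so $\mathbb E\|\mathbf E_3(u)\|^2\le nc^2\,\mathbb EI_1\le c^2k$.

By Tonelli's theorem, $\mathbb E\int_0^1(\|\mathbf E_2\|+\|\mathbf E_3\|)\,du\le3c\sqrt k$. Markov's inequality completes the proof. ∎

#### S2.4 Proof of Theorem 1

Let $\mathcal B$ be a closed ball of positive definite matrices centred at $\boldsymbol\Sigma$. The integrand in (2.2) is built from sums, products, the inverse square root and the median singular value. The last of these is Lipschitz by Weyl's inequality. So the integrand is a locally Lipschitz function of $(u,v,\mathbf W(u),\mathbf W(v),\boldsymbol\Sigma)$, and hence is Lipschitz on compact sets. Integrating, we obtain a constant $L$ such that

$$\|\mathcal M(\mathbf W',\boldsymbol\Sigma')-\mathcal M(\mathbf W,\boldsymbol\Sigma)\|\le L\left\{\int_0^1\|\mathbf W'(u)-\mathbf W(u)\|\,du+\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\right\} \tag{S.2}$$

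for all $\boldsymbol\Sigma'\in\mathcal B$ and all measurable $\mathbf W,\mathbf W'$ bounded by $c$.

*Statement (i).* By Lemma 1, $\Pr(\widehat{\boldsymbol\Sigma}\in\mathcal B)\to1$. By (S.2) and Lemmas 1 and 3, the error is $O_P(k^{-1/2}+n^{-1/2})=O_P(k^{-1/2})$.

*Statement (ii).* For each $u\in(0,1]$, we have $-F^{-1}(uh)\uparrow y^+$ as $h\downarrow0$. By (A1) and (A2),

$$\mathbf W_h(u)=u\,\mathbb E\{\psi(\overrightarrow{\mathbf X})\mid Y>-F^{-1}(uh)\}\to\mathbf W_0(u):=(u\boldsymbol\nu,u\mathbf T).$$

Bounded convergence and (S.2) give $\mathbf M^h_{\rm eDR}\to\mathcal M(\mathbf W_0,\boldsymbol\Sigma)=:\mathbf M_{\rm eDR}$. With (i), this proves (ii).

*Statement (iii).* Let $\tau=m(\mathbf T,\boldsymbol\Sigma)$. For $\mathbf W_0$, formula (2.2) gives $\mathbf G(u,v)=uv(\mathbf A-2\tau\boldsymbol\Sigma)$. Hence

$$\mathbf M_{\rm eDR}=(\mathbf A-2\tau\boldsymbol\Sigma)^2/9.$$

The matrix $\mathbf T-\tau_{\boldsymbol\beta}\boldsymbol\Sigma=(\mathbf A-2\tau_{\boldsymbol\beta}\boldsymbol\Sigma)/2+\boldsymbol\nu\boldsymbol\nu^\top$ has rank at most $\dim(\mathcal S_{\rm eDR})+1<p/2$. More than half of the eigenvalues of the positive semidefinite matrix $\boldsymbol\Sigma^{-1/2}\mathbf T\boldsymbol\Sigma^{-1/2}$ therefore equal $\tau_{\boldsymbol\beta}$, and so $\tau=\tau_{\boldsymbol\beta}$. This multiplicity argument is that of Chen & Zeng.

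A symmetric matrix has the same column space as its square. Thus $\mathbf B=\boldsymbol\Sigma^{-1}\mathbf M_{\rm eDR}$ has column space $\mathcal S_{\rm eDR}$, which by (E) is the CES and has dimension $d^*$. By (ii) and Lemma 1, $\widehat{\mathbf B}=\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}^{k/n}_{\rm eDR}$ converges to $\mathbf B$ in probability.

Let $\widehat{\mathbf P}$ and $\mathbf P$ be the two projections in (iii). Then $\mathbf P=\mathbf B\mathbf B^+$, where $\mathbf B^+$ is the Moore–Penrose inverse. By the Eckart–Young theorem,

$$\|(\mathbf I-\widehat{\mathbf P})\mathbf B\|\le\|(\mathbf I-\widehat{\mathbf P})\widehat{\mathbf B}\|+\|\widehat{\mathbf B}-\mathbf B\|\le2\|\widehat{\mathbf B}-\mathbf B\|.$$

Both projections have rank $d^*$, so

$$\|\widehat{\mathbf P}-\mathbf P\|^2=2d^*-2\,\mathrm{tr}(\widehat{\mathbf P}\mathbf P)=2\|(\mathbf I-\widehat{\mathbf P})\mathbf P\|^2\le8\|\mathbf B^+\|^2\|\widehat{\mathbf B}-\mathbf B\|^2=o_P(1).\qquad∎$$

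### S3 Centring in Assumption (A3)

This section is not used in the proof. It shows that (A3), imposed on the uncentred $\|\mathbf X\|^2$, does not imply statement (ii).

Take $p=5$, $\boldsymbol\Sigma=\mathbf I$, $\|\boldsymbol\mu\|=1/2$, and $\Pr(R\le r)=\sqrt r$ on $[0,1]$. The density of $\mathbf X$ is positive and continuous near the origin, so $\|\mathbf X\|^2$ satisfies (A3) with $\alpha=3/2$. Let $\xi$ be the first coordinate of $\boldsymbol\Theta$, and set $Y=1/(X_1-\mu_1)=1/(R\xi)$. As $t\downarrow0$,

$$t^{-1/2}\Pr(0<R\xi<t\mid\boldsymbol\Theta)\uparrow\xi^{-1/2}I(\xi>0).$$

The law of $\boldsymbol\Theta$ given $Y>y$ therefore converges to the uniform law reweighted by this integrable function, and all its moments converge. By symmetry, $\boldsymbol\nu$ is a positive multiple of $\mathbf e_1$ and $\mathbf T=\mathrm{diag}(t_1,\tau,\tau,\tau,\tau)$. Since the weight is decreasing on $(0,1]$, we have $t_1<1/5<\tau$. Hence $\mathbf M_{\rm eDR}$ is a nonzero multiple of $\mathbf e_1\mathbf e_1^\top$. As $Y$ is a function of $X_1$, Lemma 1 and Theorem 2 of Chen & Zeng identify the CES as $\mathrm{span}(\mathbf e_1)$, so (E) holds too.

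Let $k=\lceil\log n\rceil$. Each of the following events has probability tending to one.

1. The $k$ largest responses have $0<R_i\xi_i<n^{-7/4}$. Indeed, the number of such observations is binomial with mean of order $n^{1/8}$.
2. No observation with $0<R_i\xi_i<n^{-7/4}$ has $R_i>n^{-4/3}$. Since $\xi$ has a bounded density, the expected number of exceptions is $O(n^{-3/4})\,\mathbb E\{R^{-1}I(R>n^{-4/3})\}=O(n^{-1/12})$.
3. We have $|\widehat\mu_1-\mu_1|>n^{-5/4}$. Only $O_P(n^{3/8})$ of the $x_{i1}$ lie within $n^{-5/4}$ of $\mu_1$, while the number below $\mu_1$ fluctuates about $n/2$ on the scale $n^{1/2}$, by the central limit theorem.

Moreover, $\widehat{\boldsymbol\Sigma}\to\mathbf I$ in probability. This follows from the proof of Lemma 1, with the bound in (S.1) replaced by $2n^{-1}\sum_i\min(1,\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|/R_i)=o_P(1)$.

By (2.1), the $k$ selected projections are therefore uniformly within $o_P(1)$ of the single vector $\mathbf w=s(\boldsymbol\mu-\widehat{\boldsymbol\mu})$. For $\mathbf W(u)=(u\mathbf w,u\mathbf w\mathbf w^\top)$, formula (2.2) gives $\mathbf G\equiv\mathbf 0$. By (S.2), $\widehat{\mathbf M}^{k/n}_{\rm eDR}\to\mathbf 0\ne\mathbf M_{\rm eDR}$ in probability.
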